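# MATRIX GAMES CAN BE APPROXIMATED IN LOGARITHMIC DEPTH AND SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that a pair of ε-optimal strategies of an $(m,n)$-matrix game with elements in $[-1,1]$ can be computed deterministically by uniform Boolean circuits of fan-in two, depth $O(\varepsilon^{-1}\log((m+n)/\varepsilon))$, and size polynomial in $(m+n)/\varepsilon$. For every fixed $\varepsilon>0$, the problem therefore lies in uniform NC¹ and can be solved in logarithmic space. We also give a Las Vegas algorithm that runs in $O(\varepsilon^{-1}\log(m+n))$ expected time on an $(m+n)/\varepsilon$-processor EREW PRAM, provided that $\varepsilon\ge(m+n)^{-c}$ for an absolute constant $c>0$. It has the same work bound as the sublinear algorithm of Grigoriadis and Khachiyan, whose parallel time is $O(\varepsilon^{-2}\log^2(m+n))$. For fixed $\varepsilon<1/2$, our depth and time bounds are optimal up to constant factors. Both follow from a general theorem: $T$ steps of an exponential-weights recurrence with bounded coefficients on $N$ strategies can be simulated to accuracy $e^{-T}/N$ in depth $O(T+\log N)$.

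**Key words.** approximation algorithms, circuit depth, derandomization, logarithmic space, matrix games, parallel algorithms

## 1. Introduction

Consider an $(m,n)$-matrix game $A=[a_{ij}]$ with elements in $[-1,1]$ and value $v^*$. Probability vectors $x\in\mathbb R^n$ and $y\in\mathbb R^m$ are *ε-optimal* if

$$Ax\le(v^*+\varepsilon)\mathbf 1,\qquad A^Ty\ge(v^*-\varepsilon)\mathbf 1. \tag{1.1}$$

Grigoriadis and Khachiyan gave two algorithms that solve (1.1) in $O(\varepsilon^{-2}\log^2(m+n))$ time on an EREW PRAM. The first is deterministic and uses $mn$ processors [12]. The second, a randomized form of fictitious play, performs only $O(\varepsilon^{-2}(m+n)\log(m+n))$ operations in expectation [13].

One logarithm in their time bound counts the iterations, and the other pays for the sums within an iteration. Later methods reduced the number of matrix-vector products to $O(\varepsilon^{-1}\log(m+n))$ [18] and, up to logarithmic factors, to $\varepsilon^{-2/3}$ [15]. These advances concern the dependence on ε. The squared logarithm also appears in the work space needed to search through strategies of logarithmic support [2, 17]. For small fixed ε, we know of no earlier $o(\log^2(m+n))$ bound on EREW time, on bounded fan-in circuit depth, or on space.

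In this paper we show that, for fixed ε, one logarithm suffices for each of these resources. We solve (1.1) deterministically in depth and space $O(\varepsilon^{-1}\log((m+n)/\varepsilon))$. For $\varepsilon\ge(m+n)^{-c}$, we also attain $O(\varepsilon^{-1}\log(m+n))$ expected EREW time within the work bound of [13]. Our constants are large, and we do not improve the best known exponent of $1/\varepsilon$.

The central object is the recurrence

$$u_{t+1}=u_t+B_t\,\sigma(u_t),\qquad \sigma(u)_i=e^{u(i)}\Big/\sum_j e^{u(j)},\qquad 0\le t<T, \tag{1.2}$$

where the matrices $B_t\in[-1,1]^{N\times N}$ are arbitrary. Fictitious play with the Gibbs distribution $\sigma$ in place of best responses has this form. Evaluating (1.2) step by step takes depth of order at least $T\log N$. We evaluate it in depth $O(T+\log N)$.

A sample of $2^{O(k)}$ indices can stand in for all $N$ indices during $O(k)$ steps, and a sum over such a sample costs depth $O(k)$. We use samples at all scales $k=1,2,4,\ldots$ at once. Small samples run ahead cheaply but soon lose accuracy. Larger samples follow behind and take the trajectory predicted by the smaller ones as the starting point for Newton's method, which treats $O(k)$ steps together in depth $O(k)$. They then supply fresh small samples. A computation at scale $k$ is needed only about $k$ steps later, and this delay absorbs its cost. The whole scheme depends on $O(T+\log N)$ auxiliary bits, so all choices can be tried in parallel.

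Several ingredients come from earlier work.

- Newton-type iteration on an entire trajectory is a known parallel technique [3]. Its quadratic convergence from an exponentially small neighborhood is analyzed in [11].
- Lemma 2 combines the zig-zag idea [19] with error reduction in the style of [1, 5]. A closely related logarithmic-space result for short regular branching programs appears in [7].
- Our samples are coordinated by permanent random numbers [6].
- As in [20], one seed can be reused because the quantities it estimates do not depend on it.
- Lemma 6 uses Nemirovski's mirror-prox step [18].

Sections 2 and 3 treat the recurrence (1.2). Sections 4 and 5 apply the result to symmetric and general games, and Section 6 gives the matching lower bound.

## 2. Newton's method for short trajectories

A *$k$-circuit* is a Boolean circuit of fan-in two, depth $O(k)$ and size $2^{O(k)}$ whose description can be generated in work space $O(k)$. Numbers are written in binary fixed-point notation. The following standard operations have $k$-circuits:

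- any function from $O(k)$ bits to $O(k)$ bits computable in space $O(k)$, by table lookup, including arithmetic, comparison, $\exp$ and $\ln$;
- sums, prefix sums and maxima of $2^{O(k)}$ numbers of $O(k)$ bits, selection from such an array, and compaction of its marked items;
- the product of $O(k)$ numbers in $[-1,1]$ to $O(k)$ bits, by a binary tree of multipliers.

A constant number of stages, each consisting of $2^{O(k)}$ such operations in parallel, is again a $k$-circuit. Rounding errors can be made smaller than $e^{-ck}$ for any prescribed constant $c$.

We write $\|\cdot\|$ for the maximum norm. The *defect* of a sequence $z_0,\ldots,z_T$ with respect to (1.2) is $\max_t\|z_t+B_t\sigma(z_t)-z_{t+1}\|$.

**LEMMA 1.**

i) *For all $u$ and $d$,*

$$\|\sigma'(u)d\|_1\le\|d\|,\qquad \|\sigma(u+d)-\sigma(u)-\sigma'(u)d\|_1\le\|d\|^2 .$$

ii) *If $z_0=u_0$ and $z$ has defect at most $\delta$, then $\|z_t-u_t\|\le2^t\delta$. If $\|z_t-u_t\|\le\gamma$ for all $t$, then $z$ has defect at most $3\gamma$.*

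*Proof.* Let $q=\sigma(u+\theta d)$, and let $\mu$ and $V\le\|d\|^2$ be the mean and variance of $d$ under $q$. The first two derivatives of $q_i$ in $\theta$ are $q_i(d_i-\mu)$ and $q_i((d_i-\mu)^2-V)$. Their $\ell_1$ norms are at most $\sqrt V$ and $2V$, which gives (i). In particular, $\|\sigma(u+d)-\sigma(u)\|_1\le\|d\|$. The map $u\mapsto u+B_t\sigma(u)$ therefore has Lipschitz constant at most 2, and (ii) follows. □

The next lemma evaluates a product of $O(k)$ averaging operators in depth $O(k)$. A binary tree of matrix products would take depth $O(k\log k)$.

**LEMMA 2.** *Let $r=O(k)$ and $M=2^{O(k)}$, and let $c$ be a constant. Given matrices $f_1,\ldots,f_r\in[-1,1]^{M\times M}$ and distributions $q_0,\ldots,q_r$ on $\{1,\ldots,M\}$, to a sufficient $O(k)$-bit precision, a $k$-circuit computes*

$$E\prod_{a=1}^r f_a(j_{a-1},j_a) \tag{2.1}$$

*within $e^{-ck}$, where the $j_a\sim q_a$ are independent.*

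*Proof.* Let $Z=2^{O(k)}$ be a large power of 4. Using prefix sums, represent each $q_a$ as the image of the uniform distribution on $\{1,\ldots,Z\}$, with $\ell_1$ error $O(M/Z)$. Compose the $f_a$ with these maps. We may thus assume that $M=Z$ and that every $q_a$ is uniform.

Consider real functions $\phi(z,z')$ on $\{1,\ldots,Z\}^2$, with the inner product given by the uniform distribution. Define

$$(F_a\phi)(z,z')=f_a(z,z')\,\phi(z',z),\qquad (\Pi\phi)(z,z')=\frac1Z\sum_{z''}\phi(z,z'').$$

The operators $F_a$ have norm at most 1, and (2.1) equals $\langle\mathbf 1,F_1\Pi F_2\Pi\cdots F_r\Pi\mathbf 1\rangle$.

The Margulis–Gabber–Galil graph on $Z$ vertices is 8-regular, its neighbors are computable in space $O(\log Z)$, and its nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ [14, Section 8]. Let $W$ apply twelve steps of its random walk to the second argument of $\phi$. Then $\|W^l-\Pi\|_2\le4^{-l}$ for all $l\ge0$. Put $\Delta_0=I$ and $\Delta_l=W^l-W^{l-1}$ for $l\ge1$, so that

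$$\Pi=\sum_{l\ge0}\Delta_l,\qquad \sum_{l\ge0}2^l\|\Delta_l\|_2\le1+\sum_{l\ge1}5\cdot2^{-l}=6 .$$

Hence (2.1) is the sum of $\langle\mathbf 1,F_1\Delta_{l_1}\cdots F_r\Delta_{l_r}\mathbf 1\rangle$ over all $l_1,\ldots,l_r\ge0$. The terms with $l_1+\cdots+l_r>D$ contribute at most $2^{-D}6^r$ in absolute value, and we discard them for a suitable $D=O(k)$.

At most $2^{D+r}$ terms remain. Each is a signed sum of at most $2^r$ expressions

$$\langle\mathbf 1,F_1W^{h_1}\cdots F_rW^{h_r}\mathbf 1\rangle,\qquad h_1+\cdots+h_r\le D .$$

Such an expression is an average of products of $r$ matrix elements, taken over a starting pair $(z,z')$ and at most $12D$ edge labels. There are $2^{O(k)}$ products in all. The positions of their factors do not depend on the data and are computable in space $O(k)$. It remains to form these products in parallel and add them with their coefficients. □

**LEMMA 3.** *Let $v_0=0,v_1,\ldots,v_{4k}$ solve a recurrence (1.2) of dimension $2^{O(k)}$ whose matrices have $O(k)$-bit elements. All the $v_s$ can be computed within $e^{-70k}$*

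i) *by a uniform circuit of depth $O(k^2)$ and size $2^{O(k)}$;*

ii) *by a $k$-circuit, if it is also given vectors $z_0=0,z_1,\ldots,z_{4k}$ with $\|z_s-v_s\|\le e^{-8k}$.*

*Proof.* For (i), perform the steps one after another with defect at most $e^{-73k}$ and apply Lemma 1.

For (ii), suppose that $\|z_s-v_s\|\le\gamma\le e^{-8k}$ for all $s$. Set

$$q_s=\sigma(z_s),\qquad \rho_s=z_s+B_sq_s-z_{s+1},\qquad J_s=B_s\sigma'(z_s).$$

The Newton correction is given by $d_0=0$ and $d_{s+1}=(I+J_s)d_s+\rho_s$. The new error $\eta_s=z_s+d_s-v_s$ satisfies

$$\eta_{s+1}=(I+J_s)\eta_s+B_s\big[\sigma(z_s)+\sigma'(z_s)(v_s-z_s)-\sigma(v_s)\big].$$

By Lemma 1, $\|\eta_{s+1}\|\le2\|\eta_s\|+\gamma^2$, and so $\|\eta_s\|\le2^{4k}\gamma^2$.

To compute the correction, expand it as

$$d_s=\sum_{l\ge0}\ \sum_{s>s_1>\cdots>s_{l+1}\ge0}J_{s_1}\cdots J_{s_l}\,\rho_{s_{l+1}} .$$

This sum has fewer than $2^{4k}$ terms. We have $\|\rho_s\|\le1$ and

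$$J_s(i,j)=\big[B_s(i,j)-(B_sq_s)_i\big]\,q_s(j),$$

where the bracket lies in $[-2,2]$. For $l\ge1$, the $i$th coordinate of a term is thus $2^l$ times an expectation of the form (2.1), with $j_0=i$ fixed and $\rho_{s_{l+1}}$ absorbed into the last factor. By Lemma 2, a $k$-circuit computes all the $d_s$ within $e^{-90k}$.

As long as $\gamma\ge e^{-45k}$, one correction replaces the bound $\gamma$ by $(2^{4k}+1)\gamma^2\le e^{3k}\gamma^2$. Four corrections give successively $e^{-13k}$, $e^{-23k}$, $e^{-43k}$ and $e^{-83k}$. □

## 3. A logarithmic-depth algorithm for the recurrence

**THEOREM 1.** *Let $T\le K$ and $N\le e^K$. Given $u_0\in\mathbb R^N$ and $B_0,\ldots,B_{T-1}\in[-1,1]^{N\times N}$, all with $O(K)$-bit elements, a $K$-circuit computes the vectors $u_1,\ldots,u_T$ of (1.2) within $e^{-K}$.*

The proof occupies this section. We may assume that $K$ is a sufficiently large power of 2. Put $B_s=0$ outside $0\le s<T$, and $u_t=u_0$ for $t\le0$.

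Replace every index by $2^{400K}$ identical copies. This merely repeats the coordinates of each $u_t$. The new index set $\mathcal I$ has at most $2^{402K}$ elements, and the distribution $p_t=\sigma(u_t)$ on $\mathcal I$ satisfies $p_t(i)\le2^{-400K}$. Throughout, $u_t$ and $p_t$ denote the exact solution, which does not depend on any random choice.

**Samples and labels.** Identify $\mathcal I$ with a subset of the field of $2^{1400K}$ elements. The *seed* consists of a uniformly random polynomial $\pi$ of degree at most 60 over this field and an independent, uniformly random nonzero field element $\alpha$. It has $O(K)$ bits. Reading $\pi(i)$ as an integer, put

$$\xi_i=2^{-1400K}(\pi(i)+\zeta_i),$$

where the $\zeta_i$ are further independent variables, uniform on $(0,1]$ and used only in the analysis. The $\xi_i$ are uniform on $(0,1]$ and 61-wise independent.

A *scale* is a power of two $k$ with $1\le k\le4K$. Define *keys* $\kappa_t(i)$ and *samples* $R(k,t)$ by

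$$\kappa_t(i)=\ln\frac{p_t(i)}{\xi_i},\qquad R(k,t)=\{i\in\mathcal I\mid\kappa_t(i)\ge-60k\},\qquad M_k=e^{60k}.$$

Since $M_kp_t(i)\le1$, the index $i$ belongs to $R(k,t)$ with probability exactly $M_kp_t(i)$.

The *$k$-label* of $i$ consists of the first $1400k$ bits of $\alpha i$, or of all its bits if $k\ge K$. For $k\le K$, two distinct indices have the same $k$-label with probability at most $2^{-1400k}$. The $K$-label determines the index. Labels let us match elements of different samples using only $O(k)$ bits.

**Nodes and tables.** A *node* is a pair $(k,t)$, where $k$ is a scale and $t$ is an integer, of one of two kinds. It is *initial* if $-4K<t\le0$. It is *ordinary* if $0<t\le T$ and $k\le K$.

For an ordinary node put $\tau=t-4k$. Its *parent* is the node $(4k,\tau)$, which is initial whenever $4k>K$. If $k>1$, its *children* are the nodes $(k/2,s)$ with $\tau\le s<t$.

Each node produces a table of $2^{O(k)}$ bits with room for $2M_k$ indices. Unused places are flagged and given zero weight in all sums. The table is *correct* if it lists the elements of $R(k,t)$, once each, with the following data:

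- the $k$-label of each listed $i$;
- its key $\kappa_t(i)$, within $e^{-61k}$;
- the elements $B_s(i,j)$ for all listed $i,j$ and $t\le s<t+2k$, truncated to $1400k$ binary places.

The table of an initial node is computed from the input by a $K$-circuit. It evaluates all keys to accuracy $e^{-250K}$, using $2^{-1400K}(\pi(i)+1)$ for $\xi_i$, and keeps the indices whose computed key is at least $-60k$.

Ordinary nodes use the algorithm below. It depends on a set $S$ of ordinary nodes, called *slow*, which will be chosen later and always contains those of scale 1.

**ALGORITHM $\mathcal A$** (at the ordinary node $(k,t)$):

[1] *Restriction:* Read from the parent's table the set $P=R(4k,\tau)$ and the truncated matrices $\hat B_s$ on $P\times P$. They define a recurrence in $\mathbb R^P$:

$$v_\tau=0,\qquad v_{s+1}=v_s+\hat B_s\sigma(v_s),\quad \tau\le s<t. \tag{3.1}$$

[2] *Slow node:* If $(k,t)\in S$, solve (3.1) by Lemma 3(i) and go to line 5.

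[3] *Prediction:* Locate the children's samples within $P$ by their $(k/2)$-labels. For all $i\in P$ and $\tau\le s\le t$, compute in parallel

$$z_s(i)=M_{k/2}^{-1}\sum_{\tau\le s'<s}\ \sum_{j\in R(k/2,s')}\hat B_{s'}(i,j).$$

[4] *Correction:* Solve (3.1) by Lemma 3(ii), starting from $z$.

[5] *Key update:* For $i\in P$, use the available approximations to compute

$$\kappa_\tau(i)+v_t(i)-\ln\Big(M_{4k}^{-1}\sum_{j\in P}e^{v_t(j)}\Big).$$

[6] *Thinning:* Keep the indices whose new key is at least $-60k$. Copy their labels and matrix elements from the parent's table, truncating as required. □

The parent's table holds matrices for $\tau\le s<t+4k$, so line 6 has the data it needs. Algorithm $\mathcal A$ has size $2^{O(k)}$. Its depth is $O(k^2)$ at a slow node and $O(k)$ otherwise.

**Conditions on the samples.** Call $R(k,t)$ *accurate* for a function $f:\mathcal I\to[-1,1]$ if

$$\Big|M_k^{-1}\sum_{j\in R(k,t)}f(j)-\sum_jp_t(j)f(j)\Big|\le M_k^{-1/3}=e^{-20k}.$$

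At an ordinary node write $\lambda_s(j)=p_s(j)/p_\tau(j)$ for $\tau\le s\le t$. Since $\|u_s-u_\tau\|\le4k$, we have $\lambda_s\le e^{8k}$, and hence $\kappa_\tau\ge\kappa_s-8k$. It follows that

$$R(k,t)\subseteq P,\qquad R(k/2,s)\subseteq P\ \text{ for every child }(k/2,s). \tag{3.2}$$

An initial node is *regular* if it satisfies (R1) below. An ordinary node is *regular* if it satisfies all three conditions.

**(R1)** $|R(k,t)|\le2M_k$, and every $i\in\mathcal I$ has $\kappa_t(i)\le k$ and $|\kappa_t(i)+60k|>e^{-61k}$.

**(R2)** For $\tau\le s\le t$, the sample $P$ is accurate for $e^{-8k}\lambda_s$ and for each of the functions $e^{-8k}\lambda_s(\cdot)B_s(i,\cdot)$ with $i\in P$.

**(R3)** If $k>1$, the $(k/2)$-labels are distinct on $P$, and $R(k/2,s)$ is accurate for $B_s(i,\cdot)$ whenever $\tau\le s<t$ and $i\in P$.

A node is *sound* if it is regular and either is initial or has a sound parent.

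**LEMMA 4.** *A node of scale $k$ fails to be sound with probability $O(e^{-k})$.*

*Proof.* Fix $f$, and let $Y_j$ be $f(j)\,1[j\in R(k,t)]$ minus its mean. Then $|Y_j|\le1$ and $\sum_jEY_j^2\le M_k$. In the expansion of $E(\sum_jY_j)^{60}$, a term vanishes if some index occurs exactly once. Group the other terms by the partition of the 60 factors into classes of equal indices. Each partition has at most 30 classes and contributes at most $M_k^{30}$. By Markov's inequality, $R(k,t)$ is inaccurate for $f$ with probability

$$O(M_k^{30}/M_k^{40})=O(M_k^{-10}). \tag{3.3}$$

This bound also holds conditionally on any one $\xi_i$. Indeed, the other variables remain 60-wise independent, and $|Y_i|\le1$.

The event $i\in P$ depends only on $\xi_i$, and $\sum_i\Pr[i\in P]=M_{4k}$. Summing the conditional form of (3.3) over $i$ and $s$ shows that (R2) fails with probability $O(kM_{4k}^{-9})$. In the same way, the accuracy requirement in (R3) fails with probability

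$$O(kM_{4k}M_{k/2}^{-10})=O(ke^{-60k}).$$

Two elements of $P$ share a $(k/2)$-label with probability at most $M_{4k}^2\,2^{-700k}\le e^{-5k}$.

By Chebyshev's inequality, the size bound in (R1) fails with probability at most $1/M_k$. Some key exceeds $k$ with probability at most $\sum_ie^{-k}p_t(i)=e^{-k}$. Some key lies within $e^{-61k}$ of $-60k$ with probability at most $3M_ke^{-61k}=3e^{-k}$.

A node of scale $k$ is thus irregular with probability $O(e^{-k})$. Its successive parents have scales $4k,16k,\ldots$, and summing over them proves the lemma. □

**LEMMA 5.** *Let $(k,t)$ be a regular ordinary node whose parent has a correct table. Suppose that either $(k,t)\in S$ or all its children have correct tables. Then Algorithm $\mathcal A$ produces a correct table.*

*Proof.* Put $w_s=u_s-u_\tau$ and $Z_s=\sum_jp_\tau(j)e^{w_s(j)}$, so that $\lambda_s=e^{w_s}/Z_s$. Let $\beta=e^{-72k}$. By (R2), for $i\in P$,

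$$\Big|M_{4k}^{-1}\sum_{j\in P}\lambda_s(j)-1\Big|\le\beta,\qquad
\Big|M_{4k}^{-1}\sum_{j\in P}\lambda_s(j)B_s(i,j)-(B_sp_s)_i\Big|\le\beta. \tag{3.4}$$

The second of these sums divided by the first is $\sum_{j\in P}B_s(i,j)\,\sigma(w_s|_P)_j$. This quotient lies in $[-1,1]$, so by (3.4) it is within $2\beta$ of $(B_sp_s)_i=w_{s+1}(i)-w_s(i)$. Allowing for the truncation of $B_s$, the sequence $w_s|_P$ has defect at most $3\beta$ with respect to (3.1). Lemma 1 gives

$$\|w_s|_P-v_s\|\le3\cdot2^{4k}\beta\le e^{-68k}. \tag{3.5}$$

Suppose that the node is not slow. By (3.2) and (R3), line 3 locates the children's samples correctly. By (R3) again, each increment $z_{s+1}(i)-z_s(i)$ is within $e^{-10k}$ of $(B_sp_s)_i$, apart from truncation and rounding. Together with (3.5), this yields

$$\|z_s-v_s\|\le5ke^{-10k}\le e^{-8k},$$

so Lemma 3(ii) applies. Whether or not the node is slow, $v_t$ is therefore obtained within $e^{-70k}$.

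The exact key is $\kappa_t(i)=\kappa_\tau(i)+w_t(i)-\ln Z_t$. By (3.4), the number $\ln(M_{4k}^{-1}\sum_{j\in P}e^{w_t(j)})$ is within $2\beta$ of $\ln Z_t$. The parent's keys have error at most $e^{-244k}$. The error in line 5 is thus at most

$$e^{-244k}+2(e^{-68k}+e^{-70k})+2\beta,$$

which stays below $e^{-61k}$ after rounding. By (R1) and (3.2), line 6 keeps exactly $R(k,t)$. Condition (R1) also ensures that this set and its keys fit in the table. □

*Proof of Theorem 1.* Call a set $S$ of slow nodes *admissible* if $\sum_{(k,t)\in S}k^2\le c_0K$, where the constant $c_0$ is fixed below. For every seed and every admissible $S$, build a circuit that computes all tables and then the *candidate*

$$\hat u_t(i)=u_0(i)+M_K^{-1}\sum_{0\le s<t}\ \sum_{j\in R(K,s)}B_s(i,j),\qquad 0\le t\le T. \tag{3.6}$$

Here $i$ runs over the $N$ original indices, and $R(K,s)$ is read from the table of $(K,s)$, whose labels determine the indices. Evaluate the defect of each candidate within $e^{-4K}$. Output the first candidate whose computed defect is at most $e^{-3K}$. By Lemma 1, any such candidate has error at most $2^{K+1}e^{-3K}\le e^{-K}$.

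*Some candidate passes the test.* Choose the seed and the $\zeta_i$ at random. Let $S$ consist of the ordinary nodes that have scale 1 or have an unsound child. There are $T$ ordinary nodes at each scale $k\le K$, each with at most $4k$ children. By Lemma 4,

$$E\sum_{(k,t)\in S}k^2\le T\Big(1+\sum_{k=2,4,\ldots}O(k^3e^{-k/2})\Big)=O(K).$$

Fix the absolute constant $c_0$ so that $S$ is admissible with probability at least $3/4$.

By a union bound, Lemma 4 and (3.3), the following also hold with probability tending to 1 as $K$ grows:

- every $\xi_i$ is at least $2^{-700K}$;
- every node $(K,s)$ with $0\le s<T$ is sound;
- each of these samples $R(K,s)$ is accurate for $B_s(i,\cdot)$, for all $N$ original indices $i$.

Fix an outcome with these properties and with $S$ admissible. The substitute for $\xi_i$ used at initial nodes changes $\ln\xi_i$ by at most $2^{-700K}$. By (R1), every sound initial node then has a correct table.

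Define the *rank* of $(k,t)$ as $k+t$. The parent of an ordinary node has rank $t$, and its children have rank less than $t+k/2$. Thus

$$\text{every input table of an ordinary node }(k,t)\text{ has rank at most }(k+t)-k/2. \tag{3.7}$$

By induction on rank, Lemma 5 and the definition of $S$ show that every sound node has a correct table. Hence (3.6) has error at most $Ke^{-20K}$ before rounding, and defect at most $e^{-18K}$. This candidate passes the test.

*Depth.* Fix any seed and any admissible $S$. A path through the tables starts at an initial node and continues through distinct ordinary nodes. The ranks of ordinary nodes lie in $(0,2K]$. By (3.7), the scales of the ordinary nodes after the first one sum to at most $4K$, and the first has scale at most $K$. The depth of the path is therefore

$$O(K)+\sum_{(k,t)\in S}O(k^2)=O(K).$$

Forming, testing and selecting the candidates adds depth $O(K)$.

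*Size and uniformity.* An admissible $S$ is described in $O(K)$ bits by listing its scales in unary for $t=1,\ldots,T$. There are thus $2^{O(K)}$ candidates, each computed by a circuit of size $2^{O(K)}$. The seeds and the sets $S$ can be enumerated, and the field arithmetic performed, in space $O(K)$. □

## 4. Parallel algorithms for symmetric games

Let $G=[g_{ij}]=-G^T\in[-1,1]^{N\times N}$. This game has value zero, so a probability vector $x$ is ε-optimal if $Gx\le\varepsilon\mathbf 1$. In this section we aim at accuracy $O(\varepsilon)$. We may therefore assume that $L=1/\varepsilon\ge2$ is a power of 2 and that the elements of $G$ are truncated toward zero to $O(\log L)$ bits. Let

$$\Psi(U)=\ln\sum_ie^{U_i}.$$

Up to scaling, this is the logarithm of the potential used in [13].

**LEMMA 6.** *Let $N\le e^K$, let $H\le K$ be a positive integer, and let $G$ and $U\in\mathbb R^N$ have $O(K)$-bit elements. A $K$-circuit computes a probability vector $x$ such that*

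$$\Psi(U+HGx)\le\Psi(U)+e^{-K}.$$

*Proof.* Consider the mirror-prox step [18]

$$p=\sigma(U),\quad V=U+Gp/4,\quad q=\sigma(V),\quad U'=U+Gq/4 .$$

The second derivative of $\Psi$ in a direction $d$ is a variance, and is at most $\|d\|^2$. Moreover, $\Psi(U)-\Psi(V)-q^T(U-V)$ is the relative entropy of $q$ with respect to $p$. By Taylor's formula and Pinsker's inequality,

$$\begin{aligned}\Psi(U')&\le\Psi(V)+q^T(U'-V)+\tfrac12\|U'-V\|^2,\\ \Psi(U)&\ge\Psi(V)+q^T(U-V)+\tfrac12\|q-p\|_1^2 .\end{aligned}$$

Since $q^TGq=0$ and $\|U'-V\|\le\|q-p\|_1$, subtraction gives $\Psi(U')\le\Psi(U)$. If $x$ is the average of the vectors $q$ over $4H$ consecutive steps, then $\Psi(U+HGx)\le\Psi(U)$.

One such step is two steps of (1.2) on pairs $(i,j)$. Start from $u(i,j)=U_i+U_j$, and use in turn the two matrices whose elements in row $(i,j)$ and column $(i',j')$ are

$$g_{ji'}/4\qquad\text{and}\qquad(g_{ij'}+g_{jj'}-g_{ji'})/4 .$$

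The first step produces $U_i+V_j$, whose Gibbs distribution is $p\otimes q$. The second produces $U'_i+U'_j$.

Apply Theorem 1 to these $8H$ steps in dimension $N^2$, with a constant multiple of $K$ in place of $K$. Recover the vectors $q$ as marginals, average them, and round to a dyadic probability vector within $e^{-K}/H$ of $x$ in the $\ell_1$ norm. This suffices because $\Psi$ has Lipschitz constant 1. □

**THEOREM 2.** *An $O(\varepsilon)$-optimal strategy of a symmetric game $G\in[-1,1]^{N\times N}$ is computed by a series of $O(1/\varepsilon)$ $K$-circuits, where $K=\lceil\ln(N/\varepsilon)\rceil$.*

*Proof.* Put $H=K$ and start from $U=0$. Apply Lemma 6 and replace $U$ by $U+HGx$, doing this $L$ times in succession. All the vectors $x$ are rounded to the same $O(K)$ places, so $U$ is held exactly in $O(K)$ bits. If $\bar x$ is their average, the final vector is $U=LH\,G\bar x$. Its components are at most

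$$\Psi(U)\le\ln N+Le^{-K}\le2H .$$

Hence $G\bar x\le2\varepsilon\mathbf 1$. □

The function computed by a $K$-circuit is computable in space $O(K)$ [4]. It is therefore also computable in $O(K)$ time on an EREW PRAM with $2^{O(K)}$ processors. To see this, broadcast the input, form the configuration forest of the clocked machine for each output bit, and find the root reached from the starting configuration by the Euler tour technique. We refer to [16] for this and the other standard PRAM routines used below.

To obtain sublinear work, we apply Lemma 6 only to small random subgames. We use the unit-cost model of [13]. Let $\gamma>0$ be a small absolute constant, suppose that $\varepsilon\ge N^{-\gamma}$, and put

$$H=\lceil\gamma\ln N\rceil,\qquad r=HL,\qquad M=\lceil\varepsilon^{-2}e^{2H}r\ln N\rceil .$$

**ALGORITHM $\mathcal B$:**

[1] *Initialization:* Set $X$ and $U$ to zero in $\mathbb R^N$.

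[2] Perform lines 3–6 a total of $L$ times.

[3] *Subgame:* Draw $i_1,\ldots,i_M$ independently from $\sigma(U)$, and form the $M\times M$ matrix $G'=[g_{i_ai_b}]$.

[4] *Solution:* Apply Lemma 6 to $G'$, the zero vector and $H$, with $K=\lceil\ln M\rceil$. Call the result $x'$.

[5] *Directions:* Draw $a_1,\ldots,a_r$ independently from $x'$. Let $Y_j$ be the number of $l$ with $i_{a_l}=j$.

[6] *Update:* Set $X\leftarrow X+Y$ and $U\leftarrow U+\varepsilon GY$.

[7] *Test:* If $U/r\le(3+2/\gamma)\varepsilon\mathbf 1$, output $x=X/(Lr)$. Otherwise return to line 1. □

**THEOREM 3.** *If $\gamma$ is a sufficiently small absolute constant and $\varepsilon\ge N^{-\gamma}$, then Algorithm $\mathcal B$ outputs only $O(\varepsilon)$-optimal strategies, and runs in $O(\varepsilon^{-1}\log N)$ expected time on an $N/\varepsilon$-processor EREW PRAM.*

*Proof.* We may assume that $N$ is large. At line 7 we have $U=\varepsilon GX=rGx$, which proves the first claim.

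Consider one pass through lines 3–6, and let $p=\sigma(U)$. For each of the at most $N^r$ nonnegative integer vectors $Y$ of sum $r$, put $f_Y(i)=\exp(\varepsilon(GY)_i)\le e^H$. Line 6 multiplies $\Phi=e^{\Psi(U)}$ by $\sum_ip_if_Y(i)$. By Hoeffding's inequality, the event

$$\sum_ip_if_Y(i)\le\frac1M\sum_{a=1}^Mf_Y(i_a)+\varepsilon\quad\text{for all such }Y \tag{4.1}$$

fails with probability at most $N^r\exp(-2M\varepsilon^2e^{-2H})\le N^{-r}$. Thus (4.1) holds in all $L$ passes with probability at least $1-LN^{-r}\ge3/4$.

Given the subgame, Hoeffding's lemma and Lemma 6 bound the expectation over line 5:

$$E\,\frac1M\sum_af_Y(i_a)\le\frac1M\sum_a\exp\big(H(G'x')_a+r\varepsilon^2/2\big)\le e^{\varepsilon+H\varepsilon/2}.$$

When (4.1) holds, the expected growth factor of $\Phi$ is therefore at most $e^{\varepsilon+H\varepsilon/2}+\varepsilon\le e^{3H\varepsilon}$. The final value of $\Phi$, multiplied by the indicator that (4.1) held throughout, has expectation at most $Ne^{3H}$. By Markov's inequality, line 7 is reached with $\Phi\le4Ne^{3H}$ with probability at least $1/2$. In that case

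$$\max_iU_i/r\le\varepsilon\big(3+\ln(4N)/H\big)\le(3+2/\gamma)\varepsilon,$$

and the algorithm stops.

It remains to perform a pass in $O(\log N)$ time. We have $M\le N^{6\gamma}$. Line 4 takes $O(\log M)$ time with $M^{O(1)}$ processors, where the exponent does not depend on $\gamma$. Choose $\gamma$ so that this number and $M^2$ are at most $N$.

The draws in lines 3 and 5 are made by sorting uniform random numbers and merging them with prefix sums. The $M^2$ possibly conflicting reads in line 3 are resolved by sorting. In line 6, the at most $r$ nonzero components of $Y$ are copied to all rows, and the corresponding products are summed. This is $O(Nr)$ work in $O(\log N)$ stages, which takes $O(H+\log N)$ time on $NL$ processors. □

## 5. The general case

We pass to an arbitrary game by the classical symmetrization. An affine change of payoffs, at the cost of a factor 4 in ε, puts the elements of $A$ in $[1/2,1]$. Form the symmetric game of order $N=m+n+1$

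$$G=\begin{pmatrix}0&A&-\mathbf 1\\-A^T&0&\mathbf 1\\ \mathbf 1^T&-\mathbf 1^T&0\end{pmatrix}.$$

**PROPOSITION 1** [13, Proposition 1 and (3.11)–(3.12)]. *If $(y,x,u)$ is ε-optimal for $G$ and $\varepsilon<0.1$, then $\mathbf 1^Tx$ and $\mathbf 1^Ty$ are at least $(1-8\varepsilon)/3$, and $x/\mathbf 1^Tx$, $y/\mathbf 1^Ty$ are $O(\varepsilon)$-optimal for $A$.*

An element of $G$ is computed when needed from at most one element of $A$. The final normalization and rounding take depth $O(\log(N/\varepsilon))$, or $O(\log N)$ time on $N$ processors. After ε is divided by a constant, Theorems 2 and 3 yield our main result. The space bound follows because a uniform circuit can be evaluated in space proportional to its depth [4].

**THEOREM 4.** *Let $A\in[-1,1]^{m\times n}$ be given in binary fixed-point notation, and let $0<\varepsilon<1$. A pair of ε-optimal strategies can be computed*

i) *by Boolean circuits of fan-in two, depth $O(\varepsilon^{-1}\log((m+n)/\varepsilon))$ and size $((m+n)/\varepsilon)^{O(1)}$, constructible in space $O(\log((m+n)/\varepsilon))$;*

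ii) *deterministically in work space $O(\varepsilon^{-1}\log((m+n)/\varepsilon))$;*

iii) *if $\varepsilon\ge(m+n)^{-c}$, where $c>0$ is an absolute constant, by a Las Vegas algorithm in $O(\varepsilon^{-1}\log(m+n))$ expected time on a unit-cost EREW PRAM with $(m+n)/\varepsilon$ processors.*

Since $\max_i(Ax)_i$ is within ε of $v^*$, we also obtain the following.

**COROLLARY 1.** *For every fixed $\varepsilon>0$, ε-optimal strategies and an additive ε-approximation of the value of a matrix game with elements in $[-1,1]$ are computable in logspace-uniform NC¹. In particular, they are computable in deterministic logarithmic space, and each output bit has a Boolean formula of polynomial size.*

Theorem 1 does not use the zero-sum property. Consider, for example, a game in normal form with a fixed number $\ell$ of players, $N$ pure strategy profiles, and payoffs $f_a\in[-1,1]$. Take $u_0=0$ and

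$$B_t(i,j)=\frac{\varepsilon}{\ell}\sum_{a=1}^{\ell}f_a(i_a,j_{-a}).$$

Then $\sigma(u_t)$ is the product of the players' exponential-weights strategies. By the usual regret bound [10], each player's average regret after $T$ steps is $O(\varepsilon+\ell\log N/(\varepsilon T))$. Averaging the distributions $\sigma(u_t)$ shows that, for fixed ε, an ε-approximate coarse correlated equilibrium is also computable in uniform NC¹.

## 6. A lower bound for parallel methods

Computing the OR of $s$ bits takes $\Omega(\log s)$ time on a CREW PRAM with any number of processors [8]. The same holds for randomized algorithms with bounded error [9]. This carries over directly to games.

**PROPOSITION 2.** *Let $\varepsilon<1/2$. A CREW or EREW PRAM that computes ε-optimal strategies for every $A\in\{-1,0,1\}^{m\times n}$ with probability at least $2/3$ needs $\Omega(\log(m+n))$ time. A circuit of fan-in two for this problem needs depth $\Omega(\log(m+n))$.*

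*Proof.* By exchanging the players, assume that $m\ge n$. For $i<m$, let all elements of row $i$ equal $b_i\in\{-1,1\}$, and let row $m$ be zero. If every $b_i$ is $-1$, then $v^*=0$ and (1.1) forces $y_m\ge1-\varepsilon$. Otherwise $v^*=1$, and (1.1) forces $y_m\le\varepsilon$. Comparing $y_m$ with $1/2$ thus computes the OR of $m-1$ bits, which gives the time bound. The comparison uses only the two leading bits of $y_m$. Together these must depend on all the $b_i$, which gives the depth bound. □

Stopping a Las Vegas algorithm at three times its expected running time gives an algorithm with bounded error. For every fixed $\varepsilon<1/2$, the depth in Theorem 4(i) and the expected time in Theorem 4(iii) are therefore optimal up to constant factors.
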